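\documentclass[10pt,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ag}{\mathrm{a}}

\title{On the Griesmer bound for systematic codes\\ over large fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The Griesmer bound is a theorem on linear codes, but it is known to hold for
every $q$-ary code with $q^k$ words and distance $d\le q^2$.
We show that this range is best possible for every prime power $q\ge 368$, by
constructing a systematic $(q^2+q+3,q^3,q^2+1)_q$-code.
Moreover, if $j\ge1$ and $12j\log_2q\le\sqrt q$, the least distance at which a
systematic code can be $j$ symbols shorter than the bound is exactly $q^{j+1}+1$.
We also prove that, for fixed $k\ge3$ and $q\to\infty$, optimal systematic codes
of dimension $k$ meet the Plotkin bound for almost all $d\le q^k$.
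As a consequence, the proportion of distances $d\le q^k$ for which all systematic
codes obey the Griesmer bound tends to $1/(k-1)!$.
\end{abstract}

\section{Introduction}
Throughout the paper $q$ is a prime power. An $(n,M,d)_q$-code is a set of $M$
words of $\FF_q^n$ whose pairwise Hamming distances are at least $d$.
\begin{definition}
An $(n,q^k,d)_q$-code is \emph{systematic}, of dimension $k$, if its projection
on the first $k$ coordinates is a bijection onto $\FF_q^k$.
\end{definition}
As in \cite{BGMS}, we write $N_q(q^k,d)$, $S_q(k,d)$ and $L_q(k,d)$ for the least
length of an arbitrary, a systematic and a linear code with $q^k$ words and
distance $d$. By puncturing, these numbers do not change if the minimum distance
is required to be exactly $d$. Two classical lower bounds on them differ only in
the position of the rounding.
\begin{theorem}[Plotkin bound \cite{Plo}, Griesmer bound \cite{Gri,SS}]
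For all $k,d\ge1$,
\begin{align}
S_q(k,d)\ \ge\ N_q(q^k,d)\ &\ge\ p_q(k,d):=
\left\lceil\sum_{i=0}^{k-1}\frac{d}{q^i}\right\rceil,\label{eq:plotkin}\\
L_q(k,d)\ &\ge\ g_q(k,d):=\sum_{i=0}^{k-1}\left\lceil\frac{d}{q^i}\right\rceil .
\label{eq:griesmer}
\end{align}
\end{theorem}
Bellini, Guerrini, Meneghetti and Sala \cite{BGMS} studied the pairs $(q,d)$ for
which \eqref{eq:griesmer} remains true for systematic codes of every dimension.
The form \eqref{eq:plotkin} of the Plotkin bound is their Bound~C.
We measure the failure of \eqref{eq:griesmer} as follows.
\begin{definition}
The \emph{gap} at distance $d$ is
$\delta_q(d)=\max_{k\ge1}\bigl(g_q(k,d)-S_q(k,d)\bigr)$.
\end{definition}
The term $k=1$ is zero. Hence $\delta_q(d)\ge0$, with equality exactly when all
systematic codes of distance $d$ obey the Griesmer bound.

It is shown in \cite{BGMS} that $\delta_q(d)=0$ if $d\le 2q$, if $d=rq^l$ with
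$r<q$, and for some further distances when $q=2$. Alderson
\cite[Corollary~5.3]{Ald} recently extended the first range to $d\le q^2$, without
assuming that the code is systematic. In the other direction, \cite{BGMS} contains
a systematic $(34,16,18)_2$-code, so that $\delta_2(18)\ge1$. Guerrini, Meneghetti
and Sala \cite{GMS} extended it to a family of binary codes, using Levenshtein's
construction from Hadamard matrices \cite{Lev}. For $q>2$, codes meeting the
Plotkin bound arise from generalised Hadamard matrices of suitable orders, when
these are available \cite{MSe}. Kurz \cite{Kur} determined the optimal additive
codes of sufficiently large distance, and obtained many series of codes which are
shorter than $g_q(k,d)$. This requires $q$ not to be prime, since additive codes
over a prime field are linear. As far as we know, for large $q$ neither the first
distance with $\delta_q(d)>0$ nor the frequency of such distances below a given
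power of $q$ has been determined. We determine both, over prime and non-prime
fields alike.

In Section~\ref{sec:necessary} we note that $\delta_q(d)\le k-2$ whenever $k\ge2$
and $d\le q^k$. In Section~\ref{sec:first} we show that this is sharp for large
$q$. The least $d$ with $\delta_q(d)>0$ is $q^2+1$ for every $q\ge368$, and the
least $d$ with $\delta_q(d)\ge j\ge1$ is $q^{j+1}+1$ whenever
$12j\log_2q\le\sqrt q$. In Section~\ref{sec:most} we fix $k\ge3$ and prove that
$S_q(k,d)=p_q(k,d)$ for all but $O(q^k/\log q)$ of the distances $d\le q^k$. We
deduce that, as $q\to\infty$, the gap at a random distance $d\le q^k$ converges in
distribution to the number of descents of a random permutation of $k-1$ letters.

\section{A necessary condition to violate the Griesmer bound}\label{sec:necessary}
Let $\varepsilon_q(k,d)=g_q(k,d)-p_q(k,d)$, and let $\{z\}$ be the fractional part
of a real number $z$.
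\begin{lemma}\label{lem:eps}
We have
\[
\varepsilon_q(k,d)=\left\lfloor\sum_{i=1}^{k-1}\left\{-\frac d{q^i}\right\}\right\rfloor .
\]
In particular $\varepsilon_q(k,d)$ is non-decreasing in $k$, and it is at most
$k-2$ for $k\ge2$.
\end{lemma}
\begin{proof}
Call $\Sigma$ the sum in the statement. Since $\lceil z\rceil=z+\{-z\}$, we have
$p_q(k,d)=\lceil g_q(k,d)-\Sigma\rceil=g_q(k,d)-\lfloor\Sigma\rfloor$.
Each of the $k-1$ terms of $\Sigma$ lies in $[0,1)$.
\qed\end{proof}
The next proposition combines the Plotkin bound with shortening, as is done in
\cite{BGMS} and \cite{Ald}. Its case $k=2$ is the result of Alderson quoted above.
\begin{proposition}\label{prop:upper}
Let $k\ge2$ and $d\le q^k$. Then $N_q(q^l,d)\ge g_q(l,d)-\varepsilon_q(k,d)$ for
every $l\ge1$. In particular
\[
\delta_q(d)\le\varepsilon_q(k,d)\le k-2 .
\]
\end{proposition}
\begin{proof}
For $l\le k$ this follows from \eqref{eq:plotkin} and Lemma~\ref{lem:eps}.
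Let $l>k$. Among $q^l$ codewords there are $q^k$ which agree in the first $l-k$
coordinates. Deleting these coordinates, we get $N_q(q^l,d)\ge p_q(k,d)+l-k$.
Since $\lceil d/q^i\rceil=1$ for $i\ge k$, we also have $g_q(l,d)=g_q(k,d)+l-k$.
\qed\end{proof}

\section{The smallest distances for which the Griesmer bound fails}\label{sec:first}
In this section we build systematic codes which show that
Proposition~\ref{prop:upper} is sharp for large $q$.

\subsection{A modification of the simplex code}
We call a map $F:\FF_q^k\to\FF_q^n$ a \emph{block} of length $n$. For distinct
messages $x,y\in\FF_q^k$, let $\ag_F(x,y)$ be the number of coordinates in which
$F(x)$ and $F(y)$ agree, and let
\[
t(x,y)=\min\{i\mid x_i\ne y_i\}.
\]
Lengths and agreements add when blocks are juxtaposed. If $\ag_F\le\lambda<n$ on
all pairs of distinct messages, the image of $F$ is an $(n,q^k,n-\lambda)_q$-code.

For $0\le i\le k-1$ consider the linear block of length $q^i$
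\[
R_i(x)=\bigl(x_{i+1}+c_1x_1+\dots+c_ix_i\bigr)_{(c_1,\dots,c_i)\in\FF_q^i}.
\]
Counting the solutions of one linear equation in $c_1,\dots,c_i$ gives
\begin{equation}\label{eq:R}
\ag_{R_i}(x,y)=
\begin{cases}
q^{i-1}&\text{if } t(x,y)\le i,\\
0&\text{if } t(x,y)=i+1,\\
q^i&\text{if } t(x,y)\ge i+2.
\end{cases}
\end{equation}
Put $\theta_k=(q^k-1)/(q-1)$. The juxtaposition of $R_0,\dots,R_{k-1}$ is the
simplex code. It has length $\theta_k$, and any two of its words agree in exactly
$\theta_{k-1}$ coordinates.
\begin{remark}\label{rem:sys}
The block $R_{k-1}$ contains the $k$ independent linear forms
$x_k$, $x_k+x_1,\dots,x_k+x_{k-1}$. Hence the image of any block containing
$R_{k-1}$ is a systematic code, once these $k$ coordinates are placed first.
\end{remark}
We now replace a few coordinates of the simplex code by a short block which
protects $x_1$ better than $x_2$, and $x_2$ better than the rest of the message.
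This block is a nonlinear code with unequal error protection, in the sense of
\cite{MW}.
\begin{lemma}\label{lem:swap}
Let $k\ge3$, $b\ge1$ and $b+2\le m\le q$. Let $u,v$ be prime powers with
$2uv\le q$, and suppose that there exist codes with parameters
\[
(m,q,m-1)_u,\qquad (m,q,m-2)_v,\qquad (m,q^{k-2},b)_2 .
\]
Then there exists a systematic $(\theta_k+b+1,\,q^k,\,q^{k-1}+b)_q$-code.
\end{lemma}
\begin{proof}
Let $A:\FF_q\to\FF_u^m$, $B:\FF_q\to\FF_v^m$ and $E:\FF_q^{k-2}\to\FF_2^m$ be
bijections onto the three codes, and fix an injection
$\iota:\FF_u\times\FF_v\times\FF_2\to\FF_q$. Define a block $T$ of length $m$ by
\[
T(x)_j=\iota\bigl(A(x_1)_j,\;B(x_2)_j,\;E(x_3,\dots,x_k)_j\bigr),\qquad 1\le j\le m.
\]
If $T(x)_j=T(y)_j$, then all three components agree in position $j$.

Let $D$ be a block made of $m-b-1$ coordinates of the simplex code, namely $x_1$
and any $m-b-2$ of the $q$ forms $x_2+cx_1$. The agreements of $T$ and $D$ are as
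follows, where the three bounds on $\ag_T$ come from $A$, $B$ and $E$ respectively.
\[
\begin{array}{c@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
 & t(x,y)=1 & t(x,y)=2 & t(x,y)\ge3\\
\midrule
\ag_T(x,y) & \le 1 & \le 2 & \le m-b\\
\ag_D(x,y) & \ge 0 & 1 & m-b-1\\
\bottomrule
\end{array}
\]
In every case $\ag_T\le\ag_D+1$. Remove $D$ from the simplex code and append $T$.
The resulting block has length $\theta_k+b+1$ and agreements at most
$\theta_{k-1}+1$. Its distance is therefore at least
$\theta_k-\theta_{k-1}+b=q^{k-1}+b$. The coordinates of $D$ lie in $R_0$ and
$R_1$, and $k\ge3$, so $R_{k-1}$ is intact and Remark~\ref{rem:sys} applies.
\qed\end{proof}
\begin{example}\label{ex:64}
Let $q=64$, $k=3$, $b=1$, $m=6$, $u=8$ and $v=4$. As the three codes we take a
$[6,2,5]_8$ Reed--Solomon code, the $[6,3,4]_4$ hexacode and $\FF_2^6$. Each has
$64$ words. Lemma~\ref{lem:swap} replaces four coordinates of the
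$[4161,3,4096]_{64}$ simplex code by six new ones, and gives a systematic
$(4163,64^3,4097)_{64}$-code. On the other hand
$g_{64}(3,4097)=4097+65+2=4164$.
\end{example}

\subsection{The case $d=q^{k-1}+b$}
The first two codes in Lemma~\ref{lem:swap} need alphabets of size only about
$q^{1/2}$ and $q^{1/3}$, which leaves room for the third one. The next lemma makes
this precise.
\begin{lemma}\label{lem:uv}
For every $q\ge368$ there are prime powers $u\ge v\ge8$ such that
\[
u^2\ge q,\qquad v^3\ge q,\qquad 2uv\le q,\qquad 2^{v+1}\ge q,\qquad v\ge\sqrt q/6 .
\]
\end{lemma}
\begin{proof}
For $q\le8192$ we use the following values.
\[
\setlength{\arraycolsep}{5pt}
\begin{array}{lrrrrrrrr}
\toprule
q\text{ from} & 368 & 513 & 730 & 1025 & 1370 & 2198 & 4097 & 6860\\
q\text{ to}   & 512 & 729 & 1024 & 1369 & 2197 & 4096 & 6859 & 8192\\
\midrule
u & 23 & 27 & 32 & 37 & 47 & 64 & 83 & 97\\
v & 8 & 9 & 11 & 13 & 13 & 16 & 19 & 23\\
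\bottomrule
\end{array}
\]
The first four inequalities are checked at the ends of each interval. The last
one follows from $v\ge q^{1/3}$, because $q\le6^6$.

For $q>8192$ let $h=\lceil\log_2q\rceil\ge14$, and put
$u=2^{\lceil h/2\rceil}$ and $v=2^{\lfloor h/2\rfloor-2}$.
Then $u^2\ge2^h\ge q$ and $2uv=2^{h-1}<q$. Since $3(\lfloor h/2\rfloor-2)\ge h$
for $h\ge14$, we have $v^3\ge q$ and $v\ge2^{h/3}\ge h$. Finally
$v\ge2^{(h-5)/2}\ge\sqrt{q/32}$.
\qed\end{proof}
\begin{theorem}\label{thm:first}
Let $q\ge368$, $k\ge3$, $b\ge1$ and $d=q^{k-1}+b$. Suppose that either
\begin{enumerate}
\item $k=3$ and $b=1$, or
\item $12(k-2)\log_2q\le\sqrt q$ and $60b\le\sqrt q$.
\end{enumerate}
Then
\[
N_q(q^k,d)=S_q(k,d)=\theta_k+b+1=g_q(k,d)-(k-2).
\]
\end{theorem}
\begin{proof}
In both cases $1\le b\le q-1$, so $0<\sum_{i=1}^{k-1}b/q^i<1$. Hence
\[
p_q(k,d)=\theta_k+b+1,\qquad g_q(k,d)=\theta_k+b+k-1 .
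\]
By \eqref{eq:plotkin}, it is enough to verify the hypotheses of
Lemma~\ref{lem:swap}.

Take $u,v$ from Lemma~\ref{lem:uv} and let $m=v+1$, so that $9\le m\le u+1\le q$.
There are (extended) Reed--Solomon codes $[m,2,m-1]_u$ and $[m,3,m-2]_v$
\cite{MS}. They have $u^2\ge q$ and $v^3\ge q$ words, and we keep $q$ words of each.

In the first case the binary code consists of any $q$ words of $\FF_2^m$, which
exist because $2^m\ge q$. In the second case $m>\sqrt q/6$ gives $b<m/10$. The
binary entropy of $1/10$ is less than $1/2$, so
$\sum_{i<b}\binom mi\le2^{m/2}$. The Gilbert--Varshamov bound \cite{MS} then
provides a binary code of length $m$ and distance $b$ with at least
$2^{m/2}\ge2^{\sqrt q/12}\ge q^{k-2}$ words. In both cases $b+2\le m$.
\qed\end{proof}
\begin{corollary}\label{cor:first}
If $q\ge368$, the least $d$ with $\delta_q(d)>0$ is $q^2+1$.
If moreover $j\ge1$ and $12j\log_2q\le\sqrt q$, the least $d$ with
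$\delta_q(d)\ge j$ is $q^{j+1}+1$.
\end{corollary}
\begin{proof}
Put $j=1$ for the first claim. Proposition~\ref{prop:upper} gives
$\delta_q(d)\le j-1$ for $d\le q^{j+1}$. Theorem~\ref{thm:first}, with $k=j+2$ and
$b=1$, gives $\delta_q(q^{j+1}+1)\ge j$.
\qed\end{proof}
Since Proposition~\ref{prop:upper} applies to arbitrary codes, the same thresholds
hold with $N_q(q^k,d)$ in place of $S_q(k,d)$. Some restriction on $q$ is needed,
because $\delta_2(5)=0$ by \cite{BGMS}.

\section{Set of distances for which systematic codes meet the Plotkin bound}\label{sec:most}
We now turn from the first failure of the Griesmer bound to its typical failure.
In this section $k\ge3$ and $q\ge2^{88k}$, and $\nu$ is the largest power of $2$
such that $16^\nu\le q$. Thus
\begin{equation}\label{eq:nu}
\nu>\tfrac18\log_2q\ge11k,\qquad q\ge16^\nu\ge\nu^4 .
\end{equation}
We make no attempt to optimise the constants.

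The main step is to build codes of length $q\lambda$ with agreements at most
$\lambda$. By \eqref{eq:R}, juxtaposing $r_i$ copies of $R_i$ achieves this for
$\lambda=\sum_{i=1}^{k-1}r_iq^{i-1}$ provided that $r_1\le\dots\le r_{k-1}$. These
are linear codes of Solomon--Stiffler type \cite{SS}. We remove the monotonicity
condition by means of a nonlinear substitute for $\nu$ copies of $R_i$.

\subsection{Nonlinear blocks}
A \emph{generalised Hadamard matrix} of order $n$ over $\FF_q$ is an $n\times n$
matrix in which the difference of any two distinct rows contains each element of
$\FF_q$ exactly $n/q$ times. The following lemma is known. For odd $q$ it is due
to de~Launey and Dawson \cite{dLD}, and we include a proof for completeness.
\begin{lemma}\label{lem:GH}
For every $i\ge1$ there is a generalised Hadamard matrix of order $\nu q^i$ over
$\FF_q$.
\end{lemma}
\begin{proof}
If $H$ is such a matrix of order $n$, then the matrix with entry $H(r,c)+zw$ in
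row $(r,z)$ and column $(c,w)$, where $z,w\in\FF_q$, is one of order $nq$. So we
may assume $i=1$. If $q$ is even, apply a surjective additive map
$\FF_{\nu q}\to\FF_q$ to the multiplication table of $\FF_{\nu q}$.

Let $q$ be odd, and let $\chi$ be the quadratic character of $\FF_q$, with
$\chi(0)=0$. Weil's bound \cite[Theorem~5.41]{LN} states that
$|\sum_{\gamma\in\FF_q}\chi(f(\gamma))|\le(\deg f-1)\sqrt q$ for every monic
squarefree polynomial $f$ of positive degree. Fix $I\subset\FF_q$ with $|I|=\nu$.
For any signs $s_\alpha=\pm1$, expanding the product and using $\sqrt q\ge4^\nu$
gives
\[
\sum_{\gamma\in\FF_q}\prod_{\alpha\in I}\bigl(1+s_\alpha\chi(\gamma-\alpha)\bigr)
\ \ge\ q-2^\nu(\nu-1)\sqrt q\ >\ \nu2^\nu .
\]
The terms with $\gamma\in I$ contribute at most $\nu2^\nu$. So some
$\gamma\notin I$ has $\chi(\gamma-\alpha)=s_\alpha$ for all $\alpha\in I$.
Applying this to each column of a real Hadamard matrix of order $\nu$, we get a
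set $J\subset\FF_q\setminus I$ of size $\nu$ with
\begin{equation}\label{eq:orth}
\sum_{\gamma\in J}\chi(\gamma-\alpha)\chi(\gamma-\alpha')=0
\qquad\text{for distinct }\alpha,\alpha'\in I .
\end{equation}
Put the entry $(w-z)^2/(\gamma-\alpha)$ in row $(\alpha,z)\in I\times\FF_q$ and
column $(\gamma,w)\in J\times\FF_q$. For fixed $\gamma$, view the difference of
two distinct rows $(\alpha,z)$ and $(\alpha',z')$ as a polynomial in $w$. If
$\alpha=\alpha'$, it has degree one and takes each value once. Otherwise,
completing the square, it equals $\kappa_\gamma(w-w_\gamma)^2+\eta$ for some
$w_\gamma\in\FF_q$, where
\[
\kappa_\gamma=\frac{\alpha-\alpha'}{(\gamma-\alpha)(\gamma-\alpha')},\qquad
\eta=-\frac{(z-z')^2}{\alpha-\alpha'} .
\]
It takes the value $c$ exactly $1+\chi(\kappa_\gamma)\chi(c-\eta)$ times. Since
$\eta$ does not depend on $\gamma$, by \eqref{eq:orth} these numbers add up to
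$\nu$ as $\gamma$ runs over $J$.
\qed\end{proof}
Adding constants to the rows of a generalised Hadamard matrix is a standard way to
obtain a code, see \cite{MSe}. We use the surplus of rows to store, in addition to
$x_1,\dots,x_{i+1}$, a short hash of the whole message.
\begin{lemma}\label{lem:block}
Let $1\le i\le k-2$, and let $\beta:\FF_q^k\to\{1,\dots,\nu/2\}$ be any map. There
is a block $T_{i,\beta}$ of length $\nu q^i$ such that
\[
\ag_{T_{i,\beta}}(x,y)\le\nu q^{i-1}\qquad
\text{whenever}\quad t(x,y)\le i+1\quad\text{or}\quad\beta(x)\ne\beta(y).
\]
\end{lemma}
\begin{proof}
Let $H$ be the matrix of Lemma~\ref{lem:GH}, and let
$\ell=\lceil q/\nu\rceil\le2q/\nu$. Since $\nu q^i\ell\ge q^{i+1}$, we can encode
$(x_1,\dots,x_{i+1})$ injectively as a pair $(\rho(x),\mu(x))$, where $\rho(x)$ is
a row of $H$ and $1\le\mu(x)\le\ell$. Since $\ell\nu/2\le q$, there is an
injection $\iota:\{1,\dots,\ell\}\times\{1,\dots,\nu/2\}\to\FF_q$. Define
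\[
T_{i,\beta}(x)=\rho(x)+\iota\bigl(\mu(x),\beta(x)\bigr)\cdot(1,\dots,1).
\]
If $\rho(x)\ne\rho(y)$, the agreement is exactly $\nu q^{i-1}$. If
$\rho(x)=\rho(y)$, the hypothesis forces
$(\mu(x),\beta(x))\ne(\mu(y),\beta(y))$, and the agreement is $0$.
\qed\end{proof}
\begin{lemma}\label{lem:hash}
Let $s=\lfloor2q/\nu\rfloor$. There are maps
$\beta_1,\dots,\beta_s:\FF_q^k\to\{1,\dots,\nu/2\}$ such that any two distinct
messages $x,y$ satisfy $\beta_j(x)=\beta_j(y)$ for at most $8q/\nu^2$ indices $j$.
\end{lemma}
\begin{proof}
Choose all values independently and uniformly at random. For a fixed pair $x\ne y$
let $X$ be the number of indices with $\beta_j(x)=\beta_j(y)$. The expectation of
$2^X$ is $(1+2/\nu)^s\le e^{4q/\nu^2}$. By Markov's inequality,
\[
\Pr\bigl(X>8q/\nu^2\bigr)\le(e/4)^{4q/\nu^2}<4^{-q/\nu^2}\le q^{-2k},
\]
where the last step uses $q/\nu^2\ge\nu^2\ge k\log_2q$, which follows from
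\eqref{eq:nu}. There are fewer than $q^{2k}$ pairs, so some choice works for all
of them.
\qed\end{proof}

\subsection{The case $(q-1)\mid d$}
\begin{proposition}\label{prop:lambda}
Let $k\ge3$ and $q\ge2^{88k}$. For every integer $\lambda\ge10kq^{k-1}/\nu$ there
exists a systematic $(q\lambda,\,q^k,\,(q-1)\lambda)_q$-code.
\end{proposition}
\begin{proof}
Choosing $\lambda_1,\dots,\lambda_{k-2}$ in turn according to their residues
modulo $q$, we write
\[
\lambda=\sum_{i=1}^{k-1}\lambda_iq^{i-1},\qquad
\lambda_i\in\mathbb Z,\qquad q\le\lambda_i<2q\ \text{ for } i\le k-2 .
\]
Put $W=9q/\nu$. By \eqref{eq:nu} we have $W\ge8q/\nu+\nu$ and $kW\le q$.
The terms with $i\le k-2$ add up to less than $4q^{k-2}$, so
$\lambda_{k-1}\ge10kq/\nu-4\ge kW$.

For $i\le k-2$ let $r_i$ be the integer with $iW\le r_i<iW+\nu$ and
$r_i\equiv\lambda_i\pmod\nu$. Then $r_i<kW\le\lambda_i$, so
$\lambda_i=r_i+\nu s_i$ with $0\le s_i\le\lfloor2q/\nu\rfloor$. Let also
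$r_{k-1}=\lambda_{k-1}$ and $s_{k-1}=0$. These choices give
\begin{equation}\label{eq:mono}
r_i+8q/\nu\ \le\ (i+1)W\ \le\ r_j\qquad\text{for }1\le i<j\le k-1 .
\end{equation}

Take the maps $\beta_j$ of Lemma~\ref{lem:hash}. Let $F_i$ be the juxtaposition of
$r_i$ copies of $R_i$ and of the $s_i$ blocks
$T_{i,\beta_1},\dots,T_{i,\beta_{s_i}}$. Its length is $\lambda_iq^i$. The
juxtaposition $F$ of $F_1,\dots,F_{k-1}$ has length $q\lambda$, and its image is
systematic by Remark~\ref{rem:sys}. It remains to show that $\ag_F\le\lambda$.

Fix $x\ne y$. Put $t=t(x,y)$ and $\Delta_i=\ag_{F_i}(x,y)-\lambda_iq^{i-1}$, so
that $\ag_F(x,y)-\lambda=\sum_i\Delta_i$. We bound $\Delta_i$ by means of
\eqref{eq:R} and Lemma~\ref{lem:block}.
\begin{enumerate}
\item If $i\ge t$, each copy of $R_i$ has agreement $q^{i-1}$ and each
$T_{i,\beta_j}$ has agreement at most $\nu q^{i-1}$. Hence $\Delta_i\le0$.
\item If $i=t-1$, the same bound holds for each $T_{i,\beta_j}$, while $R_i$ has
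agreement $0$. Hence $\Delta_{t-1}\le-r_{t-1}q^{t-2}$.
\item If $i\le t-2$, each copy of $R_i$ has agreement $q^i$. At most $8q/\nu^2$ of
the blocks $T_{i,\beta_j}$ have agreement greater than $\nu q^{i-1}$, and their
agreement is at most their length $\nu q^i$. By \eqref{eq:mono},
\[
\Delta_i\le(r_i+8q/\nu)(q^i-q^{i-1})\le r_{t-1}(q^i-q^{i-1}).
\]
\end{enumerate}
If $t=1$ only the first case occurs, and we are done. If $t\ge2$, the bounds in
the third case telescope, and
\[
\sum_{i=1}^{k-1}\Delta_i\ \le\ -r_{t-1}q^{t-2}+r_{t-1}(q^{t-2}-1)\ <\ 0 .
\]
Thus $\ag_F(x,y)\le\lambda$ in all cases.
\qed\end{proof}

\subsection{The general case}
\begin{theorem}\label{thm:most}
Let $k\ge3$, $q\ge2^{88k}$ and $d\ge81kq^k/\log_2q$. Then
\[
p_q(k,d)\le N_q(q^k,d)\le S_q(k,d)\le p_q(k,d)+1 .
\]
Moreover $S_q(k,d)=p_q(k,d)$, unless $d$ lies in one of at most
$162kq^{k-1}/\log_2q$ residue classes modulo $q^{k-1}$, which depend only on $q$
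and $k$.
\end{theorem}
\begin{proof}
Let $c=\lceil10kq/\nu\rceil$. By \eqref{eq:nu} we have $c\le q-1$ and
$c\le81kq/\log_2q$. So $d\ge cq^{k-1}$, and we can write
\[
d=\sigma q^{k-1}+d_0,\qquad \sigma\ge0,\qquad cq^{k-1}\le d_0<(c+1)q^{k-1}.
\]
Write also $d_0=(q-1)(\lambda-1)+r$ with $1\le r\le q-1$. Then
$\lambda\ge d_0/q\ge10kq^{k-1}/\nu$. Take the code of
Proposition~\ref{prop:lambda} and puncture it in $q-1-r$ non-systematic
coordinates. The result has length $d_0+\lambda$ and distance at least $d_0$.
Appending $\sigma$ copies of the simplex code, we get
\[
S_q(k,d)\le\sigma\theta_k+d_0+\lambda .
\]
On the other hand $\sum_{i=1}^{k-1}q^{-i}=(1-q^{1-k})/(q-1)$, so
\[
p_q(k,d)=\sigma\theta_k+d_0+\lambda-1+
\left\lceil\frac{r-d_0/q^{k-1}}{q-1}\right\rceil .
\]
The numerator is greater than $r-c-1\ge-(q-1)$. Hence the last term is at least
$0$, and it is at least $1$ if $r>c$. Together with \eqref{eq:plotkin}, this proves
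the first claim and shows that $S_q(k,d)=p_q(k,d)$ whenever $r>c$.

Finally, the $q^{k-1}$ consecutive values of $d_0$ correspond to the residue
classes of $d$ modulo $q^{k-1}$. At most
$c\lceil q^{k-1}/(q-1)\rceil\le2cq^{k-2}$ of them have $r\le c$.
\qed\end{proof}

\subsection{Consequences of Theorem~\ref{thm:most}}
\begin{corollary}\label{cor:almost}
Let $k\ge3$ and $q\ge2^{88k}$. For all but at most $243kq^k/\log_2q$ of the
distances $d\le q^k$ we have
\[
N_q(q^k,d)=S_q(k,d)=p_q(k,d)\qquad\text{and}\qquad\delta_q(d)=\varepsilon_q(k,d).
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:most} excludes at most $81kq^k/\log_2q$ small distances, and each
exceptional residue class contains $q$ distances $d\le q^k$. For every other $d$
we have $\delta_q(d)\ge g_q(k,d)-S_q(k,d)=\varepsilon_q(k,d)$. The opposite
inequality is Proposition~\ref{prop:upper}.
\qed\end{proof}
Let $A(n,j)$ be the Eulerian number, which counts the permutations of $n$ letters
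with $j$ descents. We use the classical fact \cite{Tan} that, if $U_1,\dots,U_n$
are independent and uniform on $[0,1]$, then $\lfloor U_1+\dots+U_n\rfloor=j$ with
probability $A(n,j)/n!$.
\begin{corollary}\label{cor:euler}
Fix $k\ge3$ and $0\le j\le k-2$. As $q\to\infty$ through the prime powers,
\[
\frac{\#\{1\le d\le q^k\mid\delta_q(d)=j\}}{q^k}\ \longrightarrow\
\frac{A(k-1,j)}{(k-1)!}.
\]
In particular, the proportion of distances $d\le q^k$ for which all systematic
codes over $\FF_q$ obey the Griesmer bound tends to $1/(k-1)!$.
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:almost} we may replace $\delta_q(d)$ by
$\varepsilon_q(k,d)$. Let $d$ be uniform on $\{1,\dots,q^k\}$, and write
$-d\equiv\sum_{i=1}^{k-1}e_iq^{i-1}\pmod{q^{k-1}}$ with $0\le e_i<q$. The digits
$e_i$ are independent and uniform, and
\[
\frac{e_i}q\le\left\{-\frac d{q^i}\right\}<\frac{e_i+1}q .
\]
Hence the sum in Lemma~\ref{lem:eps} converges in distribution to
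$U_1+\dots+U_{k-1}$. This limit is an integer with probability $0$, so the integer
parts also converge in distribution.
\qed\end{proof}
For example, as $q\to\infty$ the Griesmer bound fails for asymptotically half of
the distances $d\le q^3$. Among the distances $d\le q^4$, the gaps $0$, $1$ and
$2$ occur with limiting frequencies $1/6$, $2/3$ and $1/6$.

\section{Conclusions}
Our main results are Theorems~\ref{thm:first} and~\ref{thm:most}. They show how
far the bounds of \cite{BGMS} can be improved over large fields:
\begin{enumerate}
\item for $q\ge368$, the range $d\le2q$ extends to Alderson's $d\le q^2$ and no
further;
\item for $j\ge1$ and $12j\log_2q\le\sqrt q$, a saving of $j$ symbols over the
Griesmer bound first occurs at $d=q^{j+1}+1$;
\item for fixed $k\ge3$ and $q\to\infty$, Bound~C is exact for almost all
$d\le q^k$, while the Griesmer bound survives for a proportion of these distances
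which tends to $1/(k-1)!$.
\end{enumerate}
We have not determined the first failure for $q<368$, except for $q=64$, where
Example~\ref{ex:64} shows that it is again $q^2+1$. For the exceptional residue
classes of Theorem~\ref{thm:most}, our argument leaves two possible values of
$S_q(k,d)$. The error term in Corollary~\ref{cor:almost} decays only like
$1/\log q$, because Lemma~\ref{lem:GH} limits $\nu$ to the order of $\log q$ when
$q$ is odd.

\begin{thebibliography}{99}

\bibitem{Ald}
T.~Alderson, \emph{Length-maximal codes over arbitrary alphabets: structure,
distance distributions, and nonexistence}, arXiv:2604.03784 (2026).

\bibitem{BGMS}
E.~Bellini, E.~Guerrini, A.~Meneghetti and M.~Sala, \emph{On the Griesmer bound
for nonlinear codes}, arXiv:1502.07379 (2015).

\bibitem{dLD}
W.~de~Launey and J.~E.~Dawson, \emph{An asymptotic result on the existence of
generalised Hadamard matrices}, J. Combin. Theory Ser.~A \textbf{65} (1994),
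158--163.

\bibitem{Gri}
J.~H.~Griesmer, \emph{A bound for error-correcting codes}, IBM J. Res. Develop.
\textbf{4} (1960), 532--542.

\bibitem{GMS}
E.~Guerrini, A.~Meneghetti and M.~Sala, \emph{On optimal nonlinear systematic
codes}, IEEE Trans. Inform. Theory \textbf{62} (2016); arXiv:1506.03227.

\bibitem{Kur}
S.~Kurz, \emph{Additive codes attaining the Griesmer bound}, arXiv:2412.14615
(version of May 2026).

\bibitem{Lev}
V.~I.~Levenshtein, \emph{The application of Hadamard matrices to a problem in
coding}, Problems of Cybernetics \textbf{5} (1964), 166--184.

\bibitem{LN}
R.~Lidl and H.~Niederreiter, \emph{Finite fields}, 2nd ed., Cambridge University
Press, 1997.

\bibitem{MSe}
C.~Mackenzie and J.~Seberry, \emph{Maximal $q$-ary codes and Plotkin's bound},
Ars Combin. \textbf{26B} (1988), 37--50.

\bibitem{MS}
F.~J.~MacWilliams and N.~J.~A.~Sloane, \emph{The theory of error-correcting
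codes}, North-Holland, 1977.

\bibitem{MW}
B.~Masnick and J.~Wolf, \emph{On linear unequal error protection codes}, IEEE
Trans. Inform. Theory \textbf{13} (1967), 600--607.

\bibitem{Plo}
M.~Plotkin, \emph{Binary codes with specified minimum distance}, IRE Trans.
Inform. Theory \textbf{6} (1960), 445--450.

\bibitem{SS}
G.~Solomon and J.~J.~Stiffler, \emph{Algebraically punctured cyclic codes},
Inform. and Control \textbf{8} (1965), 170--179.

\bibitem{Tan}
S.~Tanny, \emph{A probabilistic interpretation of Eulerian numbers}, Duke Math.~J.
\textbf{40} (1973), 717--722.

\end{thebibliography}

\end{document}
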